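# On the Exact Region of Tolerable Dropout Rates for Vector Plants Sharing a Wireless Channel under Arbitrary Causal Control and Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ linear plants, of any order and with any number of inputs, whose control packets share an unreliable wireless channel. The plants have a common sampling period, each packet expires after one period, and transmissions are acknowledged. Each plant is summarized by the largest dropout rate that it tolerates on its own. We determine, up to the boundary, which vectors of these rates guarantee that the plants can be jointly stabilized in mean square. In logarithmic coordinates the answer is an explicit polytope generated by the priority orders. Inside it, a periodic sequence of priority orders and linear feedback stabilize every collection of plants with the given rates. Outside it, there are plants with exactly these rates that no causal design stabilizes, even with nonlinear control and a scheduler that sees all states and all acknowledgments. These plants have high order and many inputs, and they are typical in a natural random ensemble. The converse rests on a set of quadratic forms that is invariant under rescaled Riccati updates, and on strong asymptotic freeness.

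## I. Introduction

When several control loops share a wireless channel, the packet losses seen by one loop depend on how the others are served. Stability is therefore a joint property of the control policy and the scheduling policy. A useful stability condition should still keep the two sides apart: each loop reports how much loss it tolerates, and the network decides whether the reports can be met together.

Deng, Tan and Wong [1] obtained a condition of this kind. They combined the maximum dropout rate of a single loop [4] with the timely capacity region of Hou, Borkar and Kumar [2]. Their exact condition covers scalar plants and schedulers that produce i.i.d. dropouts. They left open both vector plants and the full design space, in which the scheduler may use the entire past.

For one loop with i.i.d. dropouts, the tolerable rate is described by a modified Riccati equation [5], [6]. For one plant with several fading input channels, conditions that add up logarithmic capacities appear in [7]. For many loops, periodic schedules are designed in [8] and state-dependent schedules in [9]. Adaptation can enlarge the stability region, as [10] shows for power-constrained lossy channels. Exact conditions that allow adaptive scheduling are known for remote estimation with smart sensors [11] and, for identical links, for actuators that buffer a whole deadbeat sequence [12]. In those models a delivered packet resets the error of its loop, and the condition involves only the most unstable plant.

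In the model of [1], a packet carries a single control value and does not reset a vector plant. To our knowledge, no converse in this model has accounted for the competition among loops under arbitrary scheduling. The difficulty is that an adaptive scheduler can serve a loop just when its state is well aligned with its inputs, while a nonlinear controller steers toward such states.

This paper resolves the two open questions together, in the modular form of [1]. Let $q^i_{\max}$ be the maximum dropout rate of plant $i$, and let $\theta_i=\log(1/q^i_{\max})$. We define a polytope $\mathcal E(\boldsymbol p,h)$ that depends only on the channel qualities and the common sampling period. Our contributions are as follows (see also Table I).

- If $\boldsymbol\theta$ is interior to $\mathcal E$, all plants with these parameters are stabilized by a periodic sequence of priority orders and linear feedback.
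- Our main result is the converse. If a positive vector $\boldsymbol\theta$ lies outside $\mathcal E$, some plants with these parameters cannot be stabilized by any causal design. In an ensemble of large multi-input plants, this happens with probability tending to one. Hence, up to its boundary, $\mathcal E$ is the best possible condition in terms of maximum dropout rates.
- For schedulers that act independently across frames, the converse holds for every collection of plants.

The converse for arbitrary schedulers cannot hold plant by plant, since scalar plants can be stabilized at points outside $\mathcal E$ (Sec. V). We do not decide the boundary of $\mathcal E$.

**Table I. Stabilizability of plants with parameter vector $\boldsymbol\theta>0$**

| Schedulers | $\boldsymbol\theta\in\operatorname{int}\mathcal E$ | $\boldsymbol\theta\notin\mathcal E$ |
|---|---|---|
| Frame-independent | holds for all plants | fails for all plants |
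| All causal | holds for all plants | fails for typical large random plants |

Sec. II describes the model and Sec. III gives the stability condition. Sec. IV proves the converse. Sec. V treats special cases and Sec. VI concludes. We write $[N]=\{1,\dots,N\}$. Vector inequalities are componentwise, and $\preceq$ is the positive semidefinite order.

## II. System Model

**Sub-System Dynamics.** Slots are grouped into frames of $h$ slots, one frame per sampling period. Sub-system $i\in[N]$ evolves as
$$x^i_{k+1}=A_ix^i_k+\gamma^i_kB_iu^i_k,\qquad k=0,1,\dots \tag{1}$$
where $A_i,B_i$ are real matrices. The packet $u^i_k$ is fixed at the start of frame $k$. The variable $\gamma^i_k$ equals 1 if this packet is delivered within the frame, and 0 otherwise.

In [1] a delivered packet acts one frame later. A controller that reads the acknowledgments knows the next sample exactly, so a shift of the index turns that model into (1). The controllers of [1] do not use acknowledgments. They are special cases of the policies below, and their maximum dropout rate is in general smaller than ours.

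**Wireless Channel and Scheduler.** At most one packet is sent in each slot. A transmission to plant $i$ succeeds with probability $p_i\in(0,1)$, independently of the past, and its outcome is known before the next slot. Put
$$q_0=(1-\max_ip_i)^h>0 .$$
Under any scheduler and given any history, a frame has no delivery with probability at least $q_0$.

**Design Space.** A *causal policy* chooses the packets and transmissions as arbitrary measurable functions of all states, inputs and acknowledgments so far, and of independent randomness.

A *frame rule* chooses the transmissions of one frame from the acknowledgments of that frame and from fresh randomness. A scheduler is *frame-independent* if it follows a sequence of frame rules fixed in advance.

The system is *stabilizable* if for every initial state some causal policy achieves $\mathbb E|x^i_k|^2\to0$ for all $i$.

## III. Stability Analysis

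### A. Maximum Dropout Rate of a Single Loop

Let $q_{\max}(A,B)$ be the supremum of the $q\in(0,1)$ for which the plant $(A,B)$ alone is stabilizable under i.i.d. dropouts of rate $q$. We assume that such a $q$ exists, and call
$$\theta=\log(1/q_{\max})\in[0,\infty)$$
the *exponent* of the plant. For a controllable single-input plant, $1/q_{\max}$ is the product of the squared moduli of the unstable eigenvalues [5], [6].

The same number governs dropout rates that vary with time.

**Proposition 1.** *Let a plant with exponent $\theta$ see independent dropouts with rates $q_k\in(0,1]$. Put $\bar r=\liminf_T\frac1T\sum_{k<T}\log(1/q_k)$.*

*(a) If $\bar r<\theta$, the plant is not stabilizable.*

*(b) Suppose that $\bar r>\theta$ and that $(q_k)$ is $J$-periodic, where $J$ is a prime larger than a constant depending only on $A$. Then a $J$-periodic linear feedback stabilizes the plant exponentially in mean square.*

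*Proof.* See Appendix A. ∎

### B. Exponent Region of the Network

A *priority order* $\sigma$ of $[N]$ is the frame rule that always sends the first undelivered packet in that order. Let $\Theta_j$ be independent geometric variables with means $1/p_j$. Under $\sigma$, loop $i$ has dropout rate
$$q_i^\sigma=\mathbb P\Big(\Theta_i+\sum_{j\text{ before }i}\Theta_j>h\Big).$$
Put $r^\sigma_i=\log(1/q_i^\sigma)$, and define the *exponent region*
$$\mathcal E(\boldsymbol p,h)=\Big\{\boldsymbol\theta\ge0:\ \boldsymbol\theta\le\sum_\sigma f_\sigma\boldsymbol r^\sigma\text{ for some probability vector }(f_\sigma)\Big\}. \tag{2}$$
Its interior is taken relative to the nonnegative orthant.

**Lemma 1.** *If a frame rule has dropout rates $q_i$, then $(\log(1/q_i))_{i\in[N]}\in\mathcal E$.*

*Proof.* We first recall why priority orders dominate all frame rules [2], [3]. Put $R_i=1-q_i$. The expected number of slots used by packet $i$ is $R_i/p_i$. Hence, for $Z\subset[N]$,
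$$\sum_{i\in Z}R_i/p_i\le\mathbb E\min\Big\{h,\sum_{i\in Z}\Theta_i\Big\}.$$
Equality holds for a priority order that has $Z$ as an initial segment.

Given weights $w_i\ge0$, summation by parts shows that $\sum_iw_iR_i/p_i$ is maximized by the order of decreasing $w_i$. By the separation theorem, there is a probability vector $(f_\sigma)$ with $R_i\le\sum_\sigma f_\sigma(1-q_i^\sigma)$ for all $i$. The claim follows because $R\mapsto-\log(1-R)$ is increasing and convex. ∎

If $\boldsymbol\theta\ge0$ lies outside $\mathcal E$, the separation theorem and a small perturbation give weights $\alpha_i>0$ with $\sum_i\alpha_i=1$, and a number $\varepsilon\in(0,1)$, such that
$$\boldsymbol\alpha\cdot\boldsymbol r\le\boldsymbol\alpha\cdot\boldsymbol\theta-3\varepsilon\qquad\text{for all }\boldsymbol r\in\mathcal E. \tag{3}$$

### C. Stability Condition

**Theorem 1.** *Consider the model of Sec. II.*

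*(a) If $\boldsymbol\theta\in\operatorname{int}\mathcal E$, then any plants with exponents $\theta_1,\dots,\theta_N$ are stabilized, exponentially in mean square, by a periodic sequence of priority orders and periodic linear feedback.*

*(b) If $\boldsymbol\theta\notin\mathcal E$, then no plants with these exponents are stabilizable with a frame-independent scheduler.*

*(c) If $\boldsymbol\theta\in(0,\infty)^N\setminus\mathcal E$, then there are controllable plants with these exponents that no causal policy stabilizes.*

*Proof.* (a) Choose $(f_\sigma)$ with $\theta_i<\sum_\sigma f_\sigma r_i^\sigma$ for all $i$. For a large prime $J$, these inequalities remain true after the $f_\sigma$ are rounded to multiples of $1/J$ that sum to one. Use order $\sigma$ in $Jf_\sigma$ frames of each period of $J$ frames. Each loop then sees independent $J$-periodic dropouts, and Proposition 1(b) applies.

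(b) By Lemma 1, every time average of the vectors $(\log(1/q^i_k))_i$ lies in $\mathcal E$. By (3), one of its components is at most $\theta_i-3\varepsilon$. The same index $i$ occurs for infinitely many horizons, so Proposition 1(a) applies to that loop.

(c) This follows from Theorem 2 below. ∎

For integers $n\ge2$ and $m\ge1$, put $D=nm$. Let $U_1,\dots,U_N$ be Haar distributed $D\times D$ unitary matrices, with any joint law. They may, for example, be equal or independent. Let $B$ consist of the first $m$ columns of $I_D$, and set
$$A_i=e^{\theta_i/(2n)}U_i,\qquad B_i=B. \tag{4}$$
We regard these as real plants with $2D$ states and $2m$ inputs.

**Theorem 2.** *Let $\boldsymbol\theta\in(0,\infty)^N\setminus\mathcal E$ and $\eta>0$, and let $\boldsymbol\alpha$ be as in (3). For every sufficiently large $n$ there is an integer $L$ such that the following holds with probability tending to one as $m\to\infty$. The plants (4) are controllable, their exponents are $\theta_1,\dots,\theta_N$, and every causal policy satisfies, for every initial state and all $j\ge0$,*
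$$\sum_{i=1}^N\mathbb E|x^i_{jL}|^\eta\ \ge\ 2^{j\eta/2}\prod_{i=1}^N|x_0^i|^{\eta\alpha_i}. \tag{5}$$

Thus any prescribed moment, however low its order, can be made to diverge.

## IV. The Converse for Arbitrary Causal Policies

Proposition 1 rests on a determinant identity for the Riccati recursion, and that identity needs the dropout rates to be fixed in advance. We replace the single recursion by a family of quadratic forms, obtained by combining arbitrary pairs of earlier forms with a grid of weights. The minimum of this family serves as a potential. Minima of Riccati forms are familiar from the stabilization of switched systems [15]. Here they are used to prove instability.

The main point is that the whole family stays uniformly positive definite, although every update is rescaled only by about the factor that the determinant identity predicts.

### A. Compression of Random Matrices

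Fix $n$, and let $U=U(m)$ be a sequence of Haar unitaries of size $D=nm$. Write $\tau=\frac1D\operatorname{tr}$ and $\Pi_j=U^{-j}BB^*U^j$.

Call a sequence $M=M(m)$ *regular* if for each $\delta>0$ there is a noncommutative polynomial $f$ with
$$\limsup_m\|M-f(\Pi_1,\Pi_2,\dots)\|\le\delta .$$
Note that $\Pi_0=BB^*$ is excluded. Regular sequences are closed under sums, products and adjoints. By the Weierstrass theorem, they are also closed under continuous functions of Hermitian sequences. In particular, the inverse of a uniformly positive definite regular sequence is regular.

**Lemma 2.** *Almost surely, every regular $M$ with $0\preceq M\preceq\kappa I$ satisfies*
$$\limsup_m\|B^*MB-\tau(M)I\|\le\frac{2\kappa}{\sqrt n},\qquad\frac1m\operatorname{tr}(B^*MB)-\tau(M)\to0 .$$

*Proof.* See Appendix B. ∎

From now on we fix a sequence $U(m)$ for which Lemma 2 holds.

### B. An Invariant Set of Quadratic Forms

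For $P\succeq0$, define $\Sigma(P)$ by
$$z^*\Sigma(P)z=\min_v\,(z+Bv)^*P(z+Bv).$$
If $P\succ0$, then $\Sigma(P)=P-PB(B^*PB)^{-1}B^*P$.

Fix $\varepsilon\in(0,1)$ and a finite set $\mathcal S\subset(0,1)$ with least element $s_0$. Put $\ell(s)=\log(1/s)+\varepsilon$ and
$$C=1+\frac{16}{s_0\varepsilon},\qquad\nu_0=\frac{\varepsilon}{2\ell(s_0)},\qquad K=e^{C/\nu_0},\qquad\lambda=\min_{s\in\mathcal S}\frac{s(1-s)\varepsilon^2}{32Cn^2}.$$
Only $\lambda$ depends on $n$, and none of these constants depends on $m$. Let $\mathcal G$ be the set of Hermitian matrices $P$ with
$$\lambda I\preceq P\preceq KI,\qquad\tau(P^{-1})\le C,\qquad\tau(\log P)\ge0. \tag{6}$$
It contains $I$ and is invariant under unitary conjugation. Define
$$\Gamma_s(P_0,P_1)=\min\Big\{e^{\ell(s)/n}\big[sP_0+(1-s)\Sigma(P_1)\big],\ K\Big\},$$
where the minimum is applied to the eigenvalues.

**Lemma 3.** *There is $n_1=n_1(\varepsilon,\mathcal S)$ such that the following holds for $n\ge n_1$ and $s\in\mathcal S$. If $P_0,P_1$ are regular and belong to $\mathcal G$ for all large $m$, then the same is true of $U^*\Gamma_s(P_0,P_1)U$.*

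*Proof.* See Appendix C. ∎

Put $\mathcal P_0=\{I\}$ and
$$\mathcal P_{d+1}=\{U^*PU:P\in\mathcal P_d\}\cup\{U^*\Gamma_s(P_0,P_1)U:\ s\in\mathcal S,\ P_0,P_1\in\mathcal P_d\}.$$
Our potential is
$$V_d(z)=\min_{P\in\mathcal P_d}z^*Pz .$$
Each $\mathcal P_d$ is indexed by a finite set that does not depend on $m$. By Lemma 3 and induction, for every fixed $L$ and all large $m$,
$$V_d(z)\ge\lambda|z|^2\qquad\text{for all }z\text{ and all }d\le L. \tag{7}$$
The definition of $\mathcal P_{d+1}$ gives, for all $z$, $v$ and $s\in\mathcal S$,
$$V_{d+1}(z)\le V_d(Uz),\qquad V_{d+1}(z)\le e^{\ell(s)/n}\big[sV_d(Uz)+(1-s)V_d(Uz+Bv)\big]. \tag{8}$$
For the second inequality, take $P_0$ and $P_1$ to be the forms that attain the two minima on the right.

### C. From Averages to Logarithms

Inequality (8) holds for every weight $s\in\mathcal S$, whatever the actual dropout rate is. This lets us pass from arithmetic to geometric means, which is what is needed to combine several loops.

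**Lemma 4.** *Given $\varepsilon,q_0\in(0,1)$ and $\Lambda\ge1$, there are a finite set $\mathcal S\subset(0,1)$ and an integer $n_2$ with the following property. Let $n\ge n_2$, $q\in[q_0,1]$, $1\le X_0\le\Lambda$ and $X_1\ge0$. Suppose that*
$$sX_0+(1-s)X_1\ge e^{-\ell(s)/n}\qquad\text{for all }s\in\mathcal S.$$
*Then $X_1>0$ and*
$$q\log X_0+(1-q)\log X_1\ge-\frac{\log(1/q)+2\varepsilon}{n}.$$

*Proof.* See Appendix D. ∎

### D. Proof of Theorem 2

**Choice of constants.** Take $\boldsymbol\alpha$ and $\varepsilon$ from (3). Put $w_i=\eta\alpha_i/2$ and $\Lambda=q_0^{-1/\min_iw_i}$. Take $\mathcal S$ and $n_2$ from Lemma 4, and let $n\ge\max\{n_1,n_2\}$. Choose $L$ with
$$\lambda e^{\varepsilon L/n}\ge2 .$$
Let $V^i_d$ be the potential built from $U_i$. With probability tending to one as $m\to\infty$, (7) holds for all $i$. We assume from now on that it does.

**One frame.** Put $z^i_k=e^{-k\theta_i/(2n)}x^i_k$. Then $z^i_{k+1}=U_iz^i_k+\gamma^i_kBv^i_k$, where $v^i_k$ is a rescaling of $u^i_k$. Let $\mathcal F_k$ be the history at the start of frame $k$, including the packets of that frame. We claim that, for $d<L$,
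$$\mathbb E\Big[\prod_iV^i_d(z^i_{k+1})^{w_i}\,\Big|\,\mathcal F_k\Big]\ge e^{-\eta(\boldsymbol\alpha\cdot\boldsymbol\theta-\varepsilon)/(2n)}\prod_iV^i_{d+1}(z^i_k)^{w_i}. \tag{9}$$
This is trivial if some $z^i_k$ is zero. Otherwise put
$$X^i_0=\frac{V^i_d(U_iz^i_k)}{V^i_{d+1}(z^i_k)},\qquad X^i_1=\frac{V^i_d(U_iz^i_k+Bv^i_k)}{V^i_{d+1}(z^i_k)}.$$
By (8), $X_0^i\ge1$ and $sX^i_0+(1-s)X^i_1\ge e^{-\ell(s)/n}$ for all $s\in\mathcal S$. We must bound the conditional mean of
$$\Xi=\prod_i\big(X^i_{\gamma^i_k}\big)^{w_i}.$$

Suppose first that $X^i_0>\Lambda$ for some $i$. The event that nothing is delivered gives $\mathbb E[\Xi\mid\mathcal F_k]\ge q_0\Lambda^{w_i}\ge1$. This implies (9), because $\boldsymbol\alpha\cdot\boldsymbol\theta\ge3\varepsilon$.

Suppose next that $X^i_0\le\Lambda$ for all $i$. Given $\mathcal F_k$, any causal scheduler acts in frame $k$ as a frame rule. Its conditional dropout rates satisfy $q_i\ge q_0$, and Lemma 1 applies to them. Jensen's inequality, Lemma 4 and (3) give
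$$\log\mathbb E[\Xi\mid\mathcal F_k]\ge\mathbb E[\log\Xi\mid\mathcal F_k]\ge-\frac\eta{2n}\sum_i\alpha_i\Big(\log\frac1{q_i}+2\varepsilon\Big)\ge-\frac{\eta}{2n}(\boldsymbol\alpha\cdot\boldsymbol\theta-\varepsilon).$$
This proves (9).

**Many frames.** Apply (9) in $L$ consecutive frames, with $d=L-1,\dots,0$. Use $V^i_0(z)=|z|^2$ at the end and (7) at the start. For $\Psi_k=\prod_i|x^i_k|^{\eta\alpha_i}$ we obtain
$$\mathbb E\Psi_{k+L}\ge\big(\lambda e^{\varepsilon L/n}\big)^{\eta/2}\,\mathbb E\Psi_k\ge2^{\eta/2}\,\mathbb E\Psi_k .$$
Since $\Psi_k\le\sum_i\alpha_i|x^i_k|^\eta$, inequality (5) follows.

**The exponents.** The determinant of $[B,U_iB,\dots,U_i^{n-1}B]$ is real analytic on the connected unitary group, and it is nonzero at a block cyclic shift. It is therefore nonzero almost surely, so the plant is controllable.

We now use the notation of Appendix A for the real form of the plant. Let $W$ be invariant under $A_i^\top$. The map
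$$y\mapsto\big(B^\top(A_i^\top)^jy\big)_{0\le j<n}$$
embeds $W$ in $(B^\top W)^n$, so $\dim W\le n\,b(W)$. Hence
$$\Delta(W)^2=e^{\theta_i\dim W/n}\le e^{\theta_ib(W)},$$
with equality when $W$ is the whole space. By Lemma 5, the plant is stabilizable under i.i.d. dropouts if $\log(1/q)>\theta_i$, and it is not if $\log(1/q)<\theta_i$. Its exponent is therefore $\theta_i$. ∎

## V. Special Cases

**One Slot per Frame.** If $h=1$, only the first loop of a priority order is served. The condition $\boldsymbol\theta\in\operatorname{int}\mathcal E$ becomes the single inequality
$$\sum_{i=1}^N\frac{\log q^i_{\max}}{\log(1-p_i)}<1 .$$
An i.i.d. scheduler needs $\sum_i(1-q^i_{\max})/p_i\le1$. For example, let $p_i=0.99$ and $q^i_{\max}=0.7$. An i.i.d. scheduler supports 3 loops. Theorem 1 guarantees 12 loops, and it shows that no design can guarantee 13.

**Equal Channel Qualities.** Let $p_i=p$, and put $\beta_j=\mathbb P(\mathrm{Bin}(h,p)<j)$. This is the dropout rate of position $j$ in a priority order. The vectors $\boldsymbol r^\sigma$ are the permutations of $(\log(1/\beta_j))_{j\in[N]}$, so (2) is a weak majorization condition [17]. With the loops numbered so that $q^1_{\max}\le\dots\le q^N_{\max}$, the interior of $\mathcal E$ is described by $N$ inequalities:
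$$\prod_{i=1}^jq^i_{\max}>\prod_{i=1}^j\beta_i,\qquad j\in[N].$$

When all loops have the same maximum dropout rate, the threshold is the geometric mean of $\beta_1,\dots,\beta_N$. For i.i.d. schedulers it is their arithmetic mean. For $N=h=5$ and $p=0.9$, the two thresholds are about $0.0042$ and $0.1$.

**Scalar Plants.** Let $A_i=a_i$ and $B_i\ne0$, with $|a_1|\ge\dots\ge|a_N|\ge1$. Then $\theta_i=\log a_i^2$. Suppose only that $a_i^2(1-p_i)^h<1$ for each $i$.

In the spirit of the persistent schedules of [11], [12], serve the loops in the order $1,\dots,N$. Give each loop whole frames until one deadbeat packet arrives. The probability that loop $i$ is still waiting after $k$ frames is at most a polynomial in $k$ times $\max_{j\le i}(1-p_j)^{hk}$. For $j\le i$ we have
$$a_i^2(1-p_j)^h\le a_j^2(1-p_j)^h<1,$$
so all loops are stabilized.

For $N\ge2$, this box of exponents contains points outside $\mathcal E$. Adaptive scheduling therefore removes the competition among scalar loops. Theorem 2 shows that this gain in the stability region vanishes for typical large plants of the form (4).

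## VI. Conclusion

For a common sampling period and acknowledged transmissions, we have found, up to its boundary, the exact set of maximum dropout rates that guarantees joint stabilizability of vector plants. It is achieved by cycling through priority orders. Nonlinear control and state-dependent scheduling cannot enlarge it.

Several questions remain. Our converse uses plants with many inputs, and the corresponding region for single-input plants may be larger. Different sampling periods, or deadlines longer than one period, can correlate successive dropouts of a loop, and Proposition 1 does not cover that case. It would also be useful to know how large the plants in Theorem 2 must be.

## Appendix

### A. Proof of Proposition 1

Here $(A,B)$ is any real plant, and $\Sigma$ is defined as in Sec. IV-B with this $B$. Put
$$\Phi_q(P)=A^\top[qP+(1-q)\Sigma(P)]A .$$
This map is monotone, concave and positively homogeneous. By dynamic programming, the least value of $\mathbb E[x_T^\top Px_T]$ over causal controllers is
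$$x_0^\top\,\Phi_{q^{(0)}}\circ\dots\circ\Phi_{q^{(T-1)}}(P)\,x_0,$$
where $q^{(k)}$ denotes the dropout rate of frame $k$. Linear feedback attains this value.

Call a nonzero subspace $W$ *admissible* if $A^\top W=W$. For such $W$, put
$$\Delta(W)=\big|\det(A^\top|_W)\big|,\qquad b(W)=\dim B^\top W .$$
If $P\succeq0$ has range $W$ and $q>0$, then $\Phi_q(P)$ also has range $W$, and
$$\det\nolimits_W\Phi_q(P)=\Delta(W)^2q^{b(W)}\det\nolimits_WP. \tag{10}$$
Indeed, on $W$ we have $qP+(1-q)\Sigma(P)=P^{1/2}(I-(1-q)E)P^{1/2}$. Here $E$ is the orthogonal projection onto the range of $P^{1/2}B$, and it has rank $b(W)$.

**Lemma 5.** *Let the dropouts be independent with positive rates, and let $\bar r$ be as in Proposition 1.*

*(i) If $\Delta(W)^2>e^{\bar rb(W)}$ for some admissible $W$, the plant is not stabilizable.*

*(ii) Suppose that the rates are $J$-periodic and that distinct nonzero eigenvalues of $A$ have distinct $J$-th powers. If $\Delta(W)^2<e^{\bar rb(W)}$ for all admissible $W$, a $J$-periodic linear feedback stabilizes the plant exponentially.*

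*Proof.* (i) Let the terminal weight be the orthogonal projection onto $W$. By (10), the determinant on $W$ of the optimal cost matrix is unbounded in $T$. Its trace is then unbounded too. So the optimal cost is unbounded for some coordinate vector $x_0$.

(ii) We use a perturbation argument from nonlinear Perron–Frobenius theory [16]. Let $\mathcal T$ be the composition of the maps $\Phi_q$ over one period. It is concave, and hence continuous on positive definite matrices. For $\delta>0$, Brouwer's theorem gives $P_\delta\succeq0$ of trace one and $\mu_\delta>0$ with
$$\mathcal T(P_\delta+\delta I)+\delta I=\mu_\delta P_\delta .$$
If some $\mu_\delta<1$, the positive definite form $P_\delta+\delta I$ contracts in mean by the factor $\mu_\delta$ in every period, and we are done.

Otherwise, let $P$ be a limit point of $P_\delta$ as $\delta\to0$. Monotonicity gives $P\preceq\mathcal T(P+\delta'I)$ for every $\delta'>0$. Each quadratic form of $\mathcal T$ is an infimum of linear functions of its argument, so $\mathcal T(P+\delta'I)$ decreases to $\mathcal T(P)$ as $\delta'\to0$. Comparing also with zero control, we get
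$$P\preceq\mathcal T(P)\preceq(A^\top)^JPA^J .$$
The range $W$ of $P$ thus satisfies $W\subset(A^\top)^JW$, and by dimension the two spaces are equal.

It follows that $W$ lies in the sum of the generalized eigenspaces of $A^\top$ for nonzero eigenvalues. On that sum $A^\top$ is a polynomial in $(A^\top)^J$, because $z\mapsto z^J$ is injective on those eigenvalues and has nonzero derivative there. So $W$ is admissible. Now (10) gives $\det_W\mathcal T(P)<\det_WP$, which contradicts $P\preceq\mathcal T(P)$. ∎

We turn to Proposition 1. If $b(W)=0$, the projection of the state onto $W$ is not influenced by the input. Since the plant is stabilizable at some dropout rate, $\Delta(W)<1$ in this case.

For (a), choose $r\in(\bar r,\theta)$. The plant is not stabilizable at the constant rate $e^{-r}$. By Lemma 5(ii) with $J=1$, some admissible $W$ has $\Delta(W)^2\ge e^{rb(W)}$. This forces $b(W)\ge1$, and Lemma 5(i) applies.

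For (b), choose $r<\bar r$ such that the plant is stabilizable at the constant rate $e^{-r}$. By Lemma 5(i), $\Delta(W)^2\le e^{rb(W)}<e^{\bar rb(W)}$ whenever $b(W)\ge1$. The eigenvalue condition in Lemma 5(ii) excludes only finitely many primes $J$, so that part applies. ∎

### B. Proof of Lemma 2

We use the following case of the theorem of Collins and Male [13, Theorem 1.4]. Let $u$ be a Haar unitary and $\pi$ a projection of trace $1/n$, free from each other in a $C^*$-probability space with faithful trace $\tau$. Then almost surely, for every noncommutative polynomial $f$, the normalized trace and the operator norm of $f(U,U^*,\Pi_0)$ converge to those of $f(u,u^*,\pi)$.

Realize this pair in the left regular representation of the free product $G=\langle g\rangle*\langle u\rangle$. Here $g$ has order $n$, $u$ has infinite order, and $\pi=\frac1n\sum_{j=0}^{n-1}g^j$. The trace of an element is its coefficient at the identity.

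Let $a$ be a polynomial in the elements $u^{-j}\pi u^j$, $j\ge1$, with $\tau(a)=0$. Then $a$ is a linear combination of reduced words that begin and end with nonzero powers of $u$. In particular, $\tau(\pi a)=0$.

We now use the decomposition from Powers' argument [14]. Let $e$ be the projection of $\ell^2(G)$ onto the reduced words that begin with a nontrivial power of $g$. Then
$$eae=0,\qquad(1-e)\pi(1-e)=\tfrac1n(1-e).$$
The second identity gives $\|\pi(1-e)\|=n^{-1/2}$. Therefore
$$\|\pi a\pi\|\le\|\pi(1-e)a\pi\|+\|\pi ea(1-e)\pi\|\le\frac{2\|a\|}{\sqrt n}.$$

Given $M$, approximate it within $\delta$ by a Hermitian polynomial in $\Pi_1,\Pi_2,\dots$. Let $a$ be the centered limit of that polynomial, so that $\|a\|\le\kappa+2\delta$. Convergence of norms gives
$$\limsup_m\|\Pi_0(M-\tau(M)I)\Pi_0\|\le2(\kappa+2\delta)/\sqrt n+2\delta .$$
Convergence of traces gives $\limsup_m|\tau(\Pi_0M)-\tau(M)/n|\le2\delta$. Since $\frac1m\operatorname{tr}(B^*MB)=n\tau(\Pi_0M)$, both claims follow on letting $\delta\to0$. ∎

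### C. Proof of Lemma 3

**Regularity.** We have $B(B^*P_1B)^{-1}B^*=\Pi_0(\Pi_0P_1\Pi_0+I-\Pi_0)^{-1}\Pi_0$. So $\Gamma_s(P_0,P_1)$ can be approximated in norm by polynomials in $\Pi_0,\Pi_1,\dots$. Conjugation by $U$ raises each index by one, which proves regularity.

It remains to verify (6) for $P=\Gamma_s(P_0,P_1)$. Below, "large $n$" means larger than a constant that depends only on $\varepsilon$ and $\mathcal S$. The integer $m$ is taken large after $n$ is fixed.

**Two identities.** Put $t=1-s$ and
$$M=sP_0+tP_1,\qquad Q=sP_0+t\Sigma(P_1),\qquad Y=P_1M^{-1},$$
$$H=P_1-tP_1M^{-1}P_1=sP_1M^{-1}P_0=\big(P_1^{-1}+\tfrac tsP_0^{-1}\big)^{-1}.$$
Then $Q=M-tP_1B(B^*P_1B)^{-1}B^*P_1\preceq KI$. The matrix inversion and determinant lemmas give
$$Q^{-1}=M^{-1}+tY^*B(B^*HB)^{-1}B^*Y,\qquad\det Q=\det M\,\frac{\det(B^*HB)}{\det(B^*P_1B)}. \tag{11}$$

Jensen's inequality and (6) give $\tau(P_1)\ge1$ and $\tau(H)\ge1/\tau(H^{-1})\ge s/C$. Also $0\prec H\preceq P_1\preceq KI$. The sequences $H$, $P_1$ and $YY^*$ are regular. So for large $n$ and $m$, Lemma 2 yields
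$$B^*HB\succeq e^{-\varepsilon/8}\tau(H)I,\qquad B^*P_1B\preceq e^{\varepsilon/8}\tau(P_1)I,\qquad\tfrac1m\operatorname{tr}(B^*YY^*B)\le\tau(YY^*)+1. \tag{12}$$

**The discrepancy between $P_0$ and $P_1$.** We will show that either the two forms are close, in which case (11) gives the sharp rate, or a convexity gain absorbs all terms of order $1/n$. Put
$$F=M^{-1/2}(P_1-P_0)M^{-1/2},\qquad\phi=\tau(F^2),\qquad\psi=\tau(M^{-1}F^2)\ge\phi/K .$$
Then $P_0=M^{1/2}(I-tF)M^{1/2}$ and $P_1=M^{1/2}(I+sF)M^{1/2}$. Every eigenvalue $f$ of $F$ therefore satisfies $0<1-tf<1/s$ and $0<1+sf<1/t$. On this interval,
$$-s\log(1-tf)-t\log(1+sf)\ge\tfrac12s^2t^2f^2,$$
$$\frac s{1-tf}+\frac t{1+sf}-1=\frac{stf^2}{(1-tf)(1+sf)}\ge s^2t^2f^2 .$$
The first inequality holds because its left side vanishes to first order at $0$ and has second derivative at least $s^2t^2$. Together with (6), these inequalities give
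$$\tau(\log M)\ge\tfrac12s^2t^2\phi,\qquad\tau(M^{-1})\le C-s^2t^2\psi. \tag{13}$$

Next, $H-sP_1=-stM^{1/2}(I+sF)FM^{1/2}$ and $Y=I+sM^{1/2}FM^{-1/2}$. Using $t(1+sf)f\le|f|$, $M\preceq KI$ and $\tau(P_1)\ge1$, we obtain
$$\tau(H)\ge s\,\tau(P_1)\big(1-K\sqrt\phi\big),\qquad\tau(YY^*)\le2+2K\psi. \tag{14}$$

**Step 1: the determinant of $Q$.** By (11)–(13),
$$\tau(\log Q)\ge\tfrac12s^2t^2\phi+\frac1n\Big(\log\frac{\tau(H)}{\tau(P_1)}-\frac\varepsilon4\Big).$$
If $K\sqrt\phi\le1-e^{-\varepsilon/4}$, then (14) shows that the right side is at least $(\log s-\varepsilon/2)/n$. Otherwise $\phi$ exceeds a positive constant independent of $n$, while $\tau(H)/\tau(P_1)\ge s/(CK)$. The right side is then nonnegative for large $n$. Writing $\xi=\ell(s)/n$, we have in both cases
$$\tau\big(\log(e^\xi Q)\big)\ge\frac\varepsilon{2n}. \tag{15}$$

**Step 2: the trace of $P^{-1}$.** By (11)–(14),
$$\tau(Q^{-1})\le C-s^2t^2\psi+\frac{2(3+2K\psi)}{n\,\tau(H)} .$$
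If $\psi\le1/(4K^3)$, then $K\sqrt\phi\le1/2$ and $\tau(H)\ge s/2$. The last term is then at most $16/(sn)$. Otherwise the last term is at most $2C(12K^3+2K)\psi/(sn)$, which is at most $s^2t^2\psi$ for large $n$. In both cases,
$$\tau(Q^{-1})\le C+\frac{16}{sn} .$$

Since $Q\preceq KI$ and $K\ge1$, we have $P^{-1}\preceq e^{-\xi}Q^{-1}+(1-e^{-\xi})I$. The choice of $C$ gives $(e^\xi-1)(C-1)\ge16/(sn)$. Hence $\tau(P^{-1})\le C$.

**Step 3: the determinant of $P$.** Let $\nu$ be the fraction of the eigenvalues of $P$ that equal $K$. Truncation lowers the logarithm of each of these by at most $\xi$.

If $\nu\le\nu_0$, then (15) gives $\tau(\log P)\ge\varepsilon/(2n)-\nu_0\xi\ge0$. If $\nu>\nu_0$, we apply $\log y\ge-1/y$ to the other eigenvalues and obtain
$$\tau(\log P)\ge\nu_0\log K-\tau(P^{-1})\ge0 .$$

**Step 4: the smallest eigenvalue.** Let $|z|=1$. For some $v$,
$$z^*Qz=s\,z^*P_0z+t\,(z+Bv)^*P_1(z+Bv).$$
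If $|v|\le\varepsilon/(4n)$, then $P_0,P_1\succeq\lambda I$ gives
$$z^*Qz\ge\lambda(1-2|v|)\ge\lambda e^{-\varepsilon/n}.$$
If $|v|>\varepsilon/(4n)$, we minimize the expression for $z^*Qz$ over all $z$, with $v$ fixed. By (12),
$$z^*Qz\ge t\,v^*B^*HBv\ge\frac{st}{2C}|v|^2\ge\lambda .$$
Thus $e^\xi Q\succeq\lambda I$, and so $\lambda I\preceq P\preceq KI$. All conditions in (6) hold. ∎

### D. Proof of Lemma 4

Choose $\delta\in(0,1/2)$ so small that $q_0\log(1+\delta)+\log(1-\delta^2)\ge0$ and
$$\frac{\log(1/q)+\varepsilon-3\log(1-\delta)}{1-\delta}\le\log(1/q)+2\varepsilon\qquad\text{for all }q\in[q_0,1]. \tag{16}$$
Let $\mathcal S$ consist of the powers $1-\delta,(1-\delta)^2,\dots$, down to a power $s_0\le\min\{\delta^2/(4\Lambda),\,q_0/8\}$. Take $n_2\ge4\ell(s_0)/\delta^2$.

The claim is trivial if $X_1\ge1$. Otherwise write $X_0=1+a$ and $X_1=1-b$. The hypothesis and $e^{-y}\ge1-y$ give
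$$(1-s)b\le sa+\ell(s)/n\qquad\text{for all }s\in\mathcal S. \tag{17}$$
Taking $s=s_0$ shows that $b\le\delta^2$. In particular, $X_1>0$.

If $a\ge\delta$, then $q\log X_0+(1-q)\log X_1\ge0$ by the choice of $\delta$.

If $a<\delta$, choose $s\in\mathcal S$ with $(1-\delta)^3q\le s\le(1-\delta)^2q$. We have $\log(1+a)\ge(1-\delta)a$ and $\log(1-b)\ge-b/(1-\delta)$. Since $1-q\le1-s$, (17) gives
$$q\log X_0+(1-q)\log X_1\ge q(1-\delta)a-\frac{sa+\ell(s)/n}{1-\delta}\ge-\frac{\ell(s)}{n(1-\delta)} .$$
The conclusion now follows from (16). ∎
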